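# THE COMPLEXITY OF WEIGHTED CENTERS FOR GENERAL INTERIOR-POINT MAPS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Monteiro and Zanjácomo (2000) studied weighted centers of monotone semidefinite complementarity problems for six maps that describe the central path. This paper asks how hard these centers are to compute. We consider linear problems with rational block-diagonal data and a given strictly feasible point, and prove a dichotomy for a class of maps containing all six. If the level set of every permitted weight is antimonotone, an approximate center can be found in polynomial time. Otherwise the problem is PPAD-complete, even for linear semidefinite programs and a fixed tolerance. The map $(XY+YX)/2$ is always tractable, while each of the other five maps has hard weights. For the square-root, Cholesky and Nesterov–Todd maps, the problem with weights of condition number at most $\kappa$ is polynomial when $\kappa\le 9$ and PPAD-complete when $\kappa>9$.

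## 1. Introduction

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, and let $\mathcal S^n_{++}$ be its positive definite cone. The central path of a monotone semidefinite complementarity problem consists of the triples with $X,Y\succ0$, $F(X,Y,z)=0$ and $XY=\mu I$. To obtain weighted centers, one rewrites the last equation through a map $\Phi$ with symmetric values, chooses a weight $W\succ0$, and solves

$$\Phi(X,Y)=W,\qquad F(X,Y,z)=0,\qquad X,Y\succ0. \tag{1}$$

Monteiro and Zanjácomo (2000) developed a general theory of (1). Their six examples are

$$\begin{aligned}
\Phi_1&=(XY+YX)/2, & \Phi_2&=X^{1/2}YX^{1/2},\\
\Phi_3&=(X^{1/2}Y^{1/2}+Y^{1/2}X^{1/2})/2, & \Phi_4&=L_X^TYL_X,\\
\Phi_5&=(U_Y^TL_X+L_X^TU_Y)/2, & \Phi_6&=N^{1/2}XYN^{-1/2}.
\end{aligned}$$

Here $X=L_XL_X^T$ and $Y=U_YU_Y^T$ are the lower and upper Cholesky factorizations, and $N\succ0$ solves $NXN=Y$. We call $\Phi_2$, $\Phi_4$ and $\Phi_6$ the square-root, Cholesky and Nesterov–Todd maps.

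For strictly feasible problems, Monteiro and Pang (1998) had shown that (1) is uniquely solvable for every $W\succ0$ when $\Phi=\Phi_1$. For the other five maps, Monteiro and Zanjácomo obtained the same conclusion for $W$ in a narrow cone around the identity.

We ask what it costs to compute a center whose weight lies outside that cone. In linear programming, all positive weights lead to a convex minimization problem. In the semidefinite case the answer depends on both the map and the weight. For affine monotone $F$ with rational block-diagonal data and a given strictly feasible point, we prove the following for the six maps.

**(R1)** Restrict the diagonal blocks of $W$ to any fixed set. If the level sets of all these blocks are antimonotone, then (1) can be solved to residual $\varepsilon$ in time polynomial in the data and $\log(1/\varepsilon)$. Otherwise this problem is PPAD-complete.

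**(R2)** The first alternative always holds for $\Phi_1$. Each of $\Phi_2,\dots,\Phi_6$ has a hard weight of order at most three. For $\Phi_2$, $\Phi_4$ and $\Phi_6$, the transition occurs exactly at condition number $9$.

**(R3)** Hardness already occurs for semidefinite programs with zero objective whose feasible set is the cube $[-1,1]^m$. For every fixed $\delta\in(0,1)$, it is PPAD-hard to locate a center within distance $1-\delta$ in the maximum norm, although the origin is always within distance $1$.

Antimonotonicity is the nonstrict form of the main hypothesis of Monteiro and Zanjácomo, their Assumption 2(e). Thus, unless PPAD has polynomial algorithms, that condition marks the exact boundary of tractability.

The earlier complexity results on weighted centers known to us are upper bounds. Atkinson and Vaidya (1992) treat polytopes, and Potra (2012) treats monotone weighted linear complementarity problems. Chua (2006a, b) defines semidefinite weighted centers using Cholesky factors and diagonal weights, and gives target-following algorithms for them. The limiting behavior of weighted paths is studied by Preiß and Stoer (2004), Lu and Monteiro (2004), and Mohammad-Nezhad et al. (2026). We know of no earlier hardness result for (1).

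Our reduction starts from the Pure-Circuit problem of Deligkas et al. (2022). It simulates an affine variational inequality on a cube, a problem known to be PPAD-hard (Bernasconi et al. 2024). It uses redundant constraints to move a center, an idea that Deza et al. (2006) applied to the central path of a cube. The new ingredient is a redundant matrix inequality through which one variable acts on another with almost no reaction. The polynomial algorithm follows the ellipsoid approach to monotone variational inequalities of Lüthi (1985).

Section 2 gives the background, assumptions and results. The two theorems are proved in §3. In §4 we check the assumptions for the six maps and identify tractable and hard weights.

We write $P\bullet Q=\operatorname{tr}P^TQ$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Direct sums are denoted by $\oplus$. The set of symmetric matrices with all eigenvalues in $[1/R,R]$ is denoted by $\mathcal N(R)$.

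## 2. Main assumptions and results

### 2.1. Search problems

This subsection collects the three results from complexity theory that we use. All running times refer to the Turing model. We say that a search problem is in PPAD if it reduces in polynomial time to the End-of-Line problem that defines the class (Papadimitriou 1994).

An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. One must assign a value $0$, $1$ or $\perp$ to each node, subject to the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Proposition 1** (Deligkas et al. 2022, Theorem 2.1). *Pure-Circuit is PPAD-complete.*

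We may assume that each node is an input of at most one gate. Indeed, repeated uses of a node can be replaced by the leaves of a tree of PURIFY gates rooted at that node.

**Proposition 2** (Etessami and Yannakakis 2010, Proposition 2.2). *Suppose that each instance, of length $\ell$, determines in polynomial time a rational box and a map $\Psi$ of the box into itself. Suppose that $\Psi$ has Lipschitz constant $2^{\operatorname{poly}(\ell)}$ and can be evaluated within $2^{-b}$ in time polynomial in $\ell$, $b$ and the length of the argument. Then finding a rational $z$ with $\|\Psi(z)-z\|\le\theta$, for a given rational $\theta>0$, is in PPAD.*

The cited statement assumes exact evaluation. The form above follows by interpolating rounded values of $\Psi$ linearly on a fine standard triangulation of the box.

**Proposition 3** (central-cut ellipsoid method; Grötschel et al. 1988, Theorem 3.2.1). *Let $0<\rho<1<r$, and fix an unknown ball of radius $\rho$ inside $\{u\in\mathbb R^m:\|u\|\le r\}$. Suppose that an oracle, given a rational $z$, either accepts $z$ or returns a rational $a\ne0$ with $a^Tu\le a^Tz$ throughout the ball. Then an accepted point can be found in oracle time polynomial in $m$, $\log r$ and $\log(1/\rho)$.*

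### 2.2. Fundamental assumptions and admissible weights

Let $\mathcal E=\mathcal S^{n_1}\times\dots\times\mathcal S^{n_p}$, viewed as a space of block-diagonal matrices of order $n$. The case $p=1$ is allowed.

**Assumption 1.** The map $F$ has the form

$$F(X,Y,z)=\big(X-X^0-\mathcal Bz,\;\; Mz-\mathcal B^*(Y-Y^0)\big),\qquad X,Y\in\mathcal E,\ z\in\mathbb R^m.$$

Here $\mathcal Bz=\sum_i z_iB_i$ with $B_1,\dots,B_m\in\mathcal E$ linearly independent, $M+M^T\succeq0$, and $X^0,Y^0\in\mathcal E$ are positive definite. All data are rational.

Thus $(X^0,Y^0,0)$ is strictly feasible. When $M=0$, the equation $F=0$ gives the primal and dual equality constraints of the linear semidefinite program

$$\min\{(\mathcal B^*Y^0)^Tz:\ X^0+\mathcal Bz\succeq0\}. \tag{2}$$

**Assumption 2.** The map $\Phi:\mathcal S^k_{++}\times\mathcal S^k_{++}\to\mathcal S^k$ is defined for every order $k$. There is a positive integer $c$ such that the following hold for all $k$ and all $R\ge2$.

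(a) For $X,A\in\mathcal S^k_{++}$, the equation $\Phi(X,Y)=A$ has a unique solution $Y=g_A(X)\succ0$. The map $(X,A)\mapsto g_A(X)$ is continuously differentiable.

(b) If $A\in\mathcal N(R)$, then $(kR)^{-c}X^{-1}\preceq g_A(X)\preceq(kR)^cX^{-1}$ for all $X\succ0$.

(c) On $\mathcal N(R)\times\mathcal N(R)$, both $\Phi$ and $g$ have Lipschitz constant at most $(kR)^c$ in the Frobenius norm. For rational arguments, $g_A(X)$ can be computed within $2^{-b}$ in time polynomial in $b$ and their length.

(d) If the derivative $g_A'(X)$ is self-adjoint for every $X$, then $A$ is admissible in the following sense.

**Definition 1.** A weight $A\succ0$ is *admissible* if its level set is antimonotone, that is,

$$(X-X')\bullet\big(g_A(X)-g_A(X')\big)\le0\qquad\text{for all }X,X'\succ0. \tag{3}$$

The set of admissible weights of all orders is denoted by $\mathcal A(\Phi)$.

Inequality (3) is equivalent to $H\bullet g_A'(X)H\le0$ for all $X\succ0$ and all symmetric $H$. By Lemma 5 of Monteiro and Zanjácomo (2000), every positive definite weight covered by their theory is admissible. We show in §4 that $\Phi_1,\dots,\Phi_6$ satisfy Assumption 2. On $\mathcal E$, the maps $\Phi$ and $g$ are applied block by block.

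**Definition 2.** Given a positive definite $W\in\mathcal E$, an *$\varepsilon$-center* is a triple with $X,Y\succ0$, $F(X,Y,z)=0$ and $\|\Phi(X,Y)-W\|\le\varepsilon$. An *exact center* is a $0$-center.

**Definition 3.** Let $\mathcal W$ be a set of rational positive definite matrices. An instance of $\mathrm{CENTER}(\Phi,\mathcal W)$ consists of data satisfying Assumption 1, a weight $W\in\mathcal E$ whose blocks are promised to lie in $\mathcal W$, and a rational $\varepsilon\in(0,1]$ written in binary. The task is to find a rational $\varepsilon$-center.

### 2.3. The main results and their consequences

**Theorem 1.** *Let $\Phi$ satisfy Assumption 2, and let $\mathcal W$ be any set of rational positive definite matrices.*

(a) *$\mathrm{CENTER}(\Phi,\mathcal W)$ is in PPAD.*

(b) *If $\mathcal W\subseteq\mathcal A(\Phi)$, it is solvable in polynomial time.*

(c) *If $\mathcal W\not\subseteq\mathcal A(\Phi)$, it is PPAD-complete. It remains so for $M=0$ and a suitable fixed $\varepsilon>0$.*

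The hardness in (c) is a consequence of the following stronger statement.

**Theorem 2.** *Let $\Phi$ satisfy Assumption 2, let $A\succ0$ be rational and not admissible, and let $\delta\in(0,1)$. Consider the instances in which $M=0$, every block of $W$ equals $A$, and (2) has zero objective and feasible set $[-1,1]^m$. There is a constant $\varepsilon>0$ for which it is PPAD-hard to find a vector $z'$ such that*

$$\|z'-z\|_\infty\le1-\delta\qquad\text{for some $\varepsilon$-center }(X,Y,z).$$

Exact centers exist by Lemma 5 below, so it is also PPAD-hard to come within $1-\delta$ of one of them. For the six maps, this last statement does not depend on imposing a block structure. Indeed, $g_W(X)$ is block diagonal whenever $W$ and $X$ are, so replacing $\mathcal E$ by $\mathcal S^n$ leaves the exact centers unchanged.

Let $\mathcal W_\kappa$ be the set of rational positive definite matrices with $\lambda_{\max}/\lambda_{\min}\le\kappa$.

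**Corollary 1.**

(a) *For $\Phi_1$, the problem is solvable in polynomial time with no restriction on the positive definite weight.*

(b) *For $\Phi\in\{\Phi_2,\Phi_4,\Phi_6\}$, the problem $\mathrm{CENTER}(\Phi,\mathcal W_\kappa)$ is solvable in polynomial time if $\kappa\le9$. It is PPAD-complete if $\kappa>9$, even with blocks of order three.*

(c) *For $\Phi\in\{\Phi_3,\Phi_5\}$, it is PPAD-complete if $\kappa\ge7$, even with blocks of order two.*

**Proof.** Combine Theorem 1 with Propositions 4 and 5 of §4. □

We do not claim that the constant in (c) is best possible. The next corollary shows that hardness persists as the weights tend to zero along a ray.

**Corollary 2.** *Let $\Phi\in\{\Phi_2,\dots,\Phi_6\}$, and take $A$, $\delta$ and the instances as in Theorem 2. It is PPAD-hard to come within $1-\delta$, in the maximum norm, of the $z$-component of some accumulation point of exact centers with weights $\nu W$, $\nu\downarrow0$.*

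**Proof.** Each map is positively homogeneous in $Y$, of degree $1$ or $1/2$, and the constraint on $Y$ is $\mathcal B^*Y=0$. So the set $Z$ of $z$-components of exact centers is independent of $\nu$. A vector within $1-\delta$ of the closure of $Z$ is within $1-\delta/2$ of a point of $Z$. Apply Theorem 2. □

## 3. Proof of the main results

We first prove Theorem 2. Fix a rational weight $A\notin\mathcal A(\Phi)$ of order $k$. Until that proof is complete, all blocks have order $k$, and $g$ means $g_A$ applied to each block. For block-diagonal symmetric $X,P,Q$ with $X\succ0$, put

$$\Gamma(X,P,Q)=\begin{pmatrix}P\bullet g'(X)P&P\bullet g'(X)Q\\ Q\bullet g'(X)P&Q\bullet g'(X)Q\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$

The matrix $\Gamma$ describes how the constraint $X+sP+tQ\succ0$ couples the dual equations for $s$ and $t$. It is additive under direct sums. The value $J$ means that $t$ acts on $s$ and that there is no other first-order effect.

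**Lemma 1.** *There is a triple with three blocks for which $\Gamma=J$.*

**Proof.** Since (3) fails, the mean value theorem gives $X_+\succ0$ and $H_+$ with $H_+\bullet g'(X_+)H_+=1$. By Assumption 2(b), the function $t\mapsto\operatorname{tr}g(tI)$ is positive and tends to zero. Its derivative is therefore negative somewhere, which gives $X_-\succ0$ and $H_-$ with $H_-\bullet g'(X_-)H_-=-1$. For $v\in\mathbb R^2$ we have

$$\Gamma(X_\pm,v_1H_\pm,v_2H_\pm)=\pm vv^T.$$

By the spectral theorem, every symmetric $2\times2$ matrix is thus the value of $\Gamma$ at a triple with two blocks.

By Assumption 2(d), some $g'(X)$ is not self-adjoint. After scaling, this gives a triple with one block and $\Gamma_{12}-\Gamma_{21}=1$. For that triple, $J-\Gamma$ is symmetric, and we add two blocks that realize it. □

The next lemma turns this identity into rational constraints that tolerate errors in the weight.

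**Lemma 2.** *Let $\tau\in(0,1)$. There are rational numbers $r>0$, $\omega\in(0,1)$ and $0<\varepsilon\le\min\{1,\lambda_{\min}(A)/2\}$, and rational matrices $\bar X,P,Q$ with six blocks, such that the following hold for all $s,t\in[-1,1]$.*

(a) *The matrix $X=\bar X+sP+tQ$ is positive definite. If $Y\succ0$ is block diagonal and each block of $\Phi(X,Y)$ is within $\varepsilon$ of $A$, then*

$$|P\bullet Y-rt|\le\tau r,\qquad|Q\bullet Y|\le\tau r.$$

(b) *If $Y\in\mathcal S^k_{++}$ and $\|\Phi((1+\omega s)I,Y)-A\|\le\varepsilon$, then $|\omega\operatorname{tr}Y-r|\le\tau r$.*

**Proof.** By Lemma 1 and continuity, there is a rational triple $(X_1,P_1,Q_1)$ for which every entry of $\Gamma-J$ has absolute value at most $\tau/8$. Choose a rational $\beta>0$ with $|\beta\operatorname{tr}g(I)-1|\le\tau/4$. For rational $\alpha>0$, set

$$\bar X=X_1\oplus X_1,\quad P=\alpha\big(P_1\oplus(-P_1)\big),\quad Q=\alpha\big(Q_1\oplus(-Q_1)\big),\quad r=2\alpha^2,\quad\omega=\beta r.$$

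Write $H=sP_1+tQ_1$. As $\alpha\to0$, uniformly in $s$ and $t$,

$$P\bullet g(X)=\alpha P_1\bullet\big(g(X_1+\alpha H)-g(X_1-\alpha H)\big)=r(\Gamma_{11}s+\Gamma_{12}t)+o(r).$$

In the same way,

$$Q\bullet g(X)=r(\Gamma_{21}s+\Gamma_{22}t)+o(r),\qquad \omega\operatorname{tr}g((1+\omega s)I)=r\beta\operatorname{tr}g(I)+o(r).$$

Fix $\alpha$ so small that $X\succ0$, $\omega<1$, and the three remainders are at most $\tau r/4$ in absolute value. The required inequalities then hold with $\tau/2$ in place of $\tau$ when all blocks of $\Phi$ equal $A$.

In general, a block of $Y$ equals $g_{A'}(X')$, where $A'$ and $X'$ are the corresponding blocks of $\Phi$ and of the primal matrix. The blocks $X'$ range over a compact subset of $\mathcal S^k_{++}$. Uniform continuity in $(X',A')$ now gives $\varepsilon$. □

Call an affine map $f:\mathbb R^m\to\mathbb R^m$ *$d$-sparse* if each $f_i$ is a sum of at most $d$ terms of the form $\pm z_j$ or $\pm1$, and each variable occurs in at most $d$ terms altogether. Terms may be repeated.

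**Lemma 3.** *Fix $d$ and $\delta\in(0,1)$. There are a constant $\varepsilon>0$ and a polynomial-time construction that takes a $d$-sparse map $f$ to an instance of the kind described in Theorem 2, all of whose $\varepsilon$-centers satisfy*

$$f_i(z)\ge1\ \Rightarrow\ z_i>1-\delta,\qquad f_i(z)\le-1\ \Rightarrow\ z_i<-1+\delta. \tag{4}$$

**Proof.** Apply Lemma 2 with $\tau=1/(4d)$. By Assumption 2(b), there is a constant $C$ with $\operatorname{tr}g_{A'}(tI)\le C/t$ whenever $t>0$ and $\|A'-A\|\le\varepsilon$. Fix an integer $K>2C/(\delta r)$. None of these constants depends on $f$.

Let $X^0+\mathcal Bz$ be the direct sum of the following matrices, where $\sigma=\pm1$:

- $(1+z_i)I$ and $(1-z_i)I$, for every $i$;
- $K$ copies of $\bar X+z_iP+\sigma z_jQ$, for every term $\sigma z_j$ of $f_i$;
- $K$ copies of $(1+\sigma\omega z_i)I$, for every constant term $\sigma$ of $f_i$.

The blocks of the first kind define the cube and make the $B_i$ linearly independent. All other blocks are positive definite on the cube.

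Let $Y^0$ be the identity, except for blocks $y_i^\pm I$ in the positions of $(1\pm z_i)I$. Then $B_i\bullet Y^0$ is a rational constant plus $k(y_i^+-y_i^-)$. We can therefore choose rational $y_i^\pm\ge1$ with $\mathcal B^*Y^0=0$. Take $M=0$, and let every block of $W$ be $A$.

Consider an $\varepsilon$-center, and let $Y_i^\pm$ be the blocks of $Y$ corresponding to $(1\pm z_i)I$. By Lemma 2, the dual equation $B_i\bullet Y=0$ reads

$$\operatorname{tr}Y_i^--\operatorname{tr}Y_i^+=Kr\big(f_i(z)+e_i\big),\qquad|e_i|\le2d\tau=\tfrac12.$$

Here each term of $f_i$, and each occurrence of $z_i$ as a term, contributes at most $\tau$ to $|e_i|$. If $f_i(z)\ge1$, then

$$\frac{C}{1-z_i}\ge\operatorname{tr}Y_i^-\ge\frac{Kr}2,$$

so $1-z_i<\delta$. The other implication is symmetric. □

**Proof of Theorem 2.** We may assume $\delta\le1/8$. Take a Pure-Circuit instance in which each node is an input of at most one gate, and introduce a variable $z_u$ for each node $u$. For a NOR gate with inputs $u,v$ and output $w$, put

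$$f_w=-4z_u-4z_v-4.$$

For a PURIFY gate with input $u$ and outputs $v,w$, put

$$f_v=8z_u-3,\qquad f_w=8z_u+3.$$

For each node $u$ and each odd $j$ with $|j|\le15$, introduce a further variable $z_{u,j}$ with $f_{u,j}=16z_u-j$. The map $f$ is $272$-sparse, so Lemma 3 applies.

Let $z'$ be within $1-\delta$ of the $z$-component of an $\varepsilon$-center. We first recover the node variables approximately. Define

$$\hat z_u=\frac1{16}\sum_j\operatorname{sign}z'_{u,j}\in[-1,1].$$

Choose an odd $j_0$ with $|j_0|\le15$ and $|16z_u-j_0|\le1$. By (4), $z'_{u,j}$ is positive for $j<j_0$ and negative for $j>j_0$. These signs add up to $j_0$. Hence $|16\hat z_u-j_0|\le1$ and $|\hat z_u-z_u|\le1/8$.

It follows that $|f_w(\hat z)-f_w(z)|\le1$ for every node $w$. Using (4) again, we get

$$f_w(\hat z)\ge2\ \Rightarrow\ \hat z_w\ge\tfrac34,\qquad f_w(\hat z)\le-2\ \Rightarrow\ \hat z_w\le-\tfrac34. \tag{5}$$

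Give $u$ the value $1$ if $\hat z_u\ge3/4$, the value $0$ if $\hat z_u\le-3/4$, and $\perp$ otherwise.

At a NOR gate, two inputs equal to $0$ give $f_w(\hat z)\ge2$, and an input equal to $1$ gives $f_w(\hat z)\le-3$. At a PURIFY gate, input $1$ makes both $f_v(\hat z)$ and $f_w(\hat z)$ at least $3$, and input $0$ makes both at most $-3$. For any input, $f_w(\hat z)\ge3$ or $f_v(\hat z)\le-3$, according to the sign of $\hat z_u$. By (5), every gate is satisfied. Proposition 1 completes the proof. □

We turn to the upper bounds. Fix an instance of $\mathrm{CENTER}(\Phi,\mathcal W)$. By Assumption 2(b) and the usual eigenvalue bounds for rational matrices, we can compute an integer $R\ge\max\{2,n,m\}$ of polynomial length such that $X^0,Y^0\in\mathcal N(R)$ and

$$R^{-1}\|z\|\le\|\mathcal Bz\|_F\le R\|z\|,\qquad R^{-1}X^{-1}\preceq g_W(X)\preceq RX^{-1}$$

for all $z$ and all positive definite $X\in\mathcal E$.

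Let $[X]$ be obtained from $X$ by raising every eigenvalue below $R^{-64}$ to that value. For a parameter $\eta\in[0,1]$, define on all of $\mathbb R^m$

$$X(z)=X^0+\mathcal Bz,\qquad Y(z)=g_W([X(z)])+\eta[X(z)]^{-1},\qquad h(z)=Mz-\mathcal B^*(Y(z)-Y^0).$$

The truncation makes $h$ defined everywhere. The term containing $\eta$ will supply strong monotonicity.

**Lemma 4.** *Let $R\le S\le R^9$, and suppose that $F(\bar X,\bar Y,\bar z)=0$ with $\bar X,\bar Y\in\mathcal N(S)$. For every $z$,*

$$h(z)^T(z-\bar z)\ge(X(z)-\bar X)\bullet(\bar Y-Y(z)). \tag{6}$$

*If the left side is at most $1$, then $\|X(z)\|_F\le S^7$ and $X(z)=[X(z)]\in\mathcal N(S^7)$.*

**Proof.** We have $h(z)=M(z-\bar z)+\mathcal B^*(\bar Y-Y(z))$, which gives (6).

Write $X=X(z)$, $Y=Y(z)$ and $E=[X]-X\succeq0$. Then $E\bullet[X]^{-1}=R^{64}\operatorname{tr}E$ and $R^{-1}[X]^{-1}\preceq Y\preceq2R[X]^{-1}$. Consequently,

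$$\begin{aligned}
X\bullet\bar Y&\ge S^{-1}\operatorname{tr}[X]-S\operatorname{tr}E, & \bar X\bullet Y&\ge S^{-2}\operatorname{tr}([X]^{-1}),\\
X\bullet Y&\le2nR-R^{63}\operatorname{tr}E, & \bar X\bullet\bar Y&\le nS^2.
\end{aligned}$$

Since $\|X\|_F\le\operatorname{tr}[X]+\operatorname{tr}E$, the right side of (6) is at least

$$S^{-2}\big(\|X\|_F+\operatorname{tr}([X]^{-1})\big)-2S^3.$$

If this is at most $1$, then $\|X\|_F+\operatorname{tr}([X]^{-1})\le3S^5\le S^7$. In particular, $\lambda_{\min}([X])\ge S^{-7}>R^{-64}$, so no eigenvalue was raised. □

Applying the lemma to $(X^0,Y^0,0)$ with $S=R$ gives

$$h(z)^Tz\le1\ \Rightarrow\ X(z)\in\mathcal N(R^7),\quad Y(z)\in\mathcal N(R^9),\quad\|z\|\le R^8+R^3\le R^9-1. \tag{7}$$

Let $\Omega=[-R^9,R^9]^m$. On $\Omega$ we have $\|z\|\le R^{10}$ and $[X(z)]\in\mathcal N(R^{64})$. The truncation is the projection onto a convex set, so it is nonexpansive. Assumption 2(c) therefore gives an integer $\Lambda\ge1$ of polynomial length that bounds both $\|h\|$ and the Lipschitz constant of $h$ on $\Omega$, for every $\eta\in[0,1]$.

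For rational $\eta$, the map $h$ can be evaluated on $\Omega$ to any precision in polynomial time. To compute the truncation, put $Z=X-R^{-64}I$. Then $[X]=R^{-64}I+(Z+(Z^2)^{1/2})/2$, and $(Z^2)^{1/2}$ is within $\theta$ of $(Z^2+\theta^2I)^{1/2}$. The computation of such square roots is recalled in §4.

Let $\Psi(z)$ be the Euclidean projection of $z-h(z)$ onto $\Omega$.

**Lemma 5.** *If $z\in\Omega$ and $\|\Psi(z)-z\|\le1/(R^{10}+\Lambda)$, then $h(z)=z-\Psi(z)$. In particular, $h$ has a zero for every $\eta\in[0,1]$, and an exact center exists.*

**Proof.** Put $u=\Psi(z)$. Since $0\in\Omega$, the projection inequality gives $h(z)^Tu\le(z-u)^Tu$. Hence

$$h(z)^Tz\le(R^{10}+\Lambda)\|z-u\|\le1.$$

By (7), $u$ is interior to $\Omega$, so $u=z-h(z)$. Brouwer's theorem now gives a zero $z$ of $h$. For $\eta=0$, relation (7) shows that $(X(z),Y(z),z)$ is an exact center. □

From now on, take $\eta=\varepsilon R^{-10c-18}$.

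**Lemma 6.** *From a rational $z\in\Omega$ with $\|h(z)\|\le\eta$, one can compute a rational $\varepsilon$-center in polynomial time.*

**Proof.** By (7), $X=X(z)\in\mathcal N(R^7)$, so $g_W(X)\in\mathcal N(R^8)$. Compute a rational $\tilde Y\in\mathcal E$ with $\|\tilde Y-Y(z)\|_F\le\eta$, and put

$$Y=\tilde Y+\mathcal B(\mathcal B^*\mathcal B)^{-1}\big(Mz-\mathcal B^*(\tilde Y-Y^0)\big).$$

Then $F(X,Y,z)=0$, and

$$\|Y-g_W(X)\|_F\le R(1+R)\eta+\eta+R^8\eta\le R^9\eta\le R^{-9}.$$

Thus $Y\in\mathcal N(R^9)$. By Assumption 2(c), $\|\Phi(X,Y)-W\|\le(nR^9)^cR^9\eta\le\varepsilon$. □

**Proof of Theorem 1.** For (a), apply Proposition 2 to $\Psi$ with $\theta=\min\{\eta,1/(R^{10}+\Lambda)\}$, and then use Lemmas 5 and 6. Statement (c) follows from (a) and Theorem 2.

For (b), let $z^*$ be a zero of $h$, and put $X^*=X(z^*)$ and $Y^*=Y(z^*)$. By (7), Lemma 4 applies to $(X^*,Y^*,z^*)$ with $S=R^9$. Let $\gamma=\eta^3R^{-74}/(4\Lambda^2)$. We claim that

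$$z\in\Omega,\quad\|h(z)\|\ge\eta/2\quad\Rightarrow\quad h(z)^T(z-z^*)\ge\gamma. \tag{8}$$

This is clear if $h(z)^T(z-z^*)>1$. Otherwise $X=X(z)\in\mathcal N(R^{63})$ by Lemma 4. Every block of $W$ is admissible, so (3) and (6) give

$$\begin{aligned}
h(z)^T(z-z^*)&\ge\eta\,(X-X^*)\bullet\big((X^*)^{-1}-X^{-1}\big)\\
&=\eta\,\|X^{-1/2}(X-X^*)(X^*)^{-1/2}\|_F^2\ \ge\ \eta R^{-74}\|z-z^*\|^2.
\end{aligned}$$

Since $\|z-z^*\|\ge\eta/(2\Lambda)$, the claim follows.

We now give an oracle for Proposition 3. The unknown ball has center $z^*$ and radius $\gamma/(4\Lambda)$, and it lies in $\Omega$ by (7). If $z\notin\Omega$, return the outer normal of a violated facet. If $z\in\Omega$, compute a rational $a$ with

$$\|a-h(z)\|\le\gamma/(4R^{10})\le\eta/4.$$

Accept $z$ if $\|a\|\le3\eta/4$. Otherwise (8) applies and gives $a^T(z-z^*)\ge\gamma/2$. Since $\|a\|\le2\Lambda$, we have $a^Tu\le a^Tz$ throughout the ball, and we return $a$.

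Proposition 3 finds an accepted point in polynomial time. That point satisfies $\|h(z)\|\le\eta$, and Lemma 6 finishes the proof. □

## 4. Verification of Assumption 2 for the six central-path maps

Write $g^i_A$ for the solution map of $\Phi_i$. Let $T_A$ be the lower triangular matrix with $T_A+T_A^T=2A$. Solving $\Phi_i(X,Y)=A$ for $Y\succ0$ gives

$$\begin{aligned}
g^1_A(X)&=2\int_0^\infty e^{-tX}Ae^{-tX}\,dt, & g^2_A(X)&=X^{-1/2}AX^{-1/2},\\
g^3_A(X)&=\big(g^1_A(X^{1/2})\big)^2, & g^4_A(X)&=L_X^{-T}AL_X^{-1},\\
g^5_A(X)&=g^4_{T_A^TT_A}(X), & g^6_A(X)&=A^{1/4}\,g^2_A(A^{1/4}XA^{1/4})\,A^{1/4}.
\end{aligned}\tag{9}$$

The first and third formulas solve Lyapunov equations. The fifth holds because $U_Y^TL_X$ is lower triangular and so must equal $T_A$.

For the sixth, put $D=N^{1/2}$ and $C=A^{1/4}$. Then $\Phi_6=(DXD)^2$, so the equation says $DXD=C^2$. Equivalently, $(CD^{-1}C)^2=CXC$. Its unique positive definite solution is $D=C(CXC)^{-1/2}C$, and $Y=DC^2D$ is the stated matrix.

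Most of the remaining work rests on one computation. For a square matrix $U$, define

$$q_A(U)=\operatorname{tr}(AUU^T)+\operatorname{tr}(AU^2).$$

**Lemma 7.** *Let either $g=g^2_A$ and $G(X)=X^{1/2}$, or $g=g^4_A$ and $G(X)=L_X$. For symmetric $H,\tilde H$, put $U=G^{-1}G'(X)H$ and $\tilde U=G^{-1}G'(X)\tilde H$. Then*

$$H\bullet g'(X)H=-2q_A(U), \tag{10}$$

$$\tilde H\bullet g'(X)H-H\bullet g'(X)\tilde H=-2\operatorname{tr}\big(A(U\tilde U-\tilde UU)\big). \tag{11}$$

*As $H$ varies, $U$ ranges over $X^{-1/2}\mathcal S^k$ in the first case, and over all lower triangular matrices in the second. In both cases $U$ has real eigenvalues.*

**Proof.** Differentiating $X=GG^T$ and $g=G^{-T}AG^{-1}$ gives

$$\tilde H=G(\tilde U+\tilde U^T)G^T,\qquad g'(X)H=-G^{-T}(U^TA+AU)G^{-1}.$$

Therefore $\tilde H\bullet g'(X)H=-2\operatorname{tr}(AU(\tilde U+\tilde U^T))$. Both identities follow, because $\operatorname{tr}(AU\tilde U^T)$ is symmetric in $U$ and $\tilde U$.

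The map $G$ is a diffeomorphism onto an open set of symmetric, respectively lower triangular, matrices. This determines the range of $U$. Finally, every matrix in $X^{-1/2}\mathcal S^k$ is similar to a symmetric one. □

**Proposition 4.** *The maps $\Phi_1,\dots,\Phi_6$ satisfy Assumption 2.*

**Proof.** Condition (a) follows from (9).

*Verification of (b).* For $\Phi_1$, use $\lambda_{\min}(A)I\preceq A\preceq\lambda_{\max}(A)I$ under the integral. For $\Phi_2$, $\Phi_4$ and $\Phi_6$, the product $XY$ is similar to $A$.

For $\Phi_3$ and $\Phi_5$, let $T=Y^{1/2}X^{1/2}$ and $T=T_A$, respectively. Then $XY$ is similar to $T^TT$, the symmetric part of $T$ is $A$, and $T$ has real eigenvalues. Hence

$$\|Tv\|\ge\lambda_{\min}(A)\|v\|,\qquad\|T\|_F^2=2\|A\|_F^2-\operatorname{tr}T^2\le2\|A\|_F^2. \tag{12}$$

The second bound is Lemma 7 of Monteiro and Zanjácomo (2000). For $A\in\mathcal N(R)$, the eigenvalues of $XY$ thus lie in $[R^{-2},2kR^2]$.

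*Verification of (c).* We have $N=X^{-1/2}(X^{1/2}YX^{1/2})^{1/2}X^{-1/2}$. So each $\Phi_i$ and $g^i$ is a composition of a fixed number of linear maps, products, inverses, square roots, Cholesky factorizations and solutions of Lyapunov equations. On the convex set $\mathcal N(R)\times\mathcal N(R)$, the last four operations are applied to matrices whose norms and inverse norms are $(kR)^{O(1)}$. Their derivatives obey bounds of the same form, which gives the Lipschitz estimate.

Inverses and Lyapunov equations require only rational linear algebra. Cholesky factors require a rational $LDL^T$ factorization and scalar square roots. The Newton iteration $Z\leftarrow(Z+Z^{-1}X)/2$, started at $I$, gives $X^{1/2}$ within $2^{-b}$ in $O(\log R+\log b)$ steps for $X\in\mathcal N(R)$. Each step magnifies small errors by at most $R^{O(1)}$, so polynomially many digits suffice.

*Verification of (d).* For $\Phi_1$, every weight is admissible. This is due to Monteiro and Pang (1998); see Example 1 and Lemma 5 of Monteiro and Zanjácomo (2000). For the other maps, suppose that $g_A'(X)$ is self-adjoint for every $X$.

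For $\Phi_2$, take $U=G^{-1}A$ and $\tilde U=G$ in (11). This gives

$$0=\operatorname{tr}(AG^{-1}AG)-\operatorname{tr}A^2=\tfrac12\|G^{-1/2}(AG-GA)G^{-1/2}\|_F^2$$

for every $G\succ0$. So $A$ is a multiple of $I$, and $g_A(X)$ is a positive multiple of $X^{-1}$, which satisfies (3).

A change of variables $g\mapsto Cg(C\,\cdot\,C)C$ with $C\succ0$ is invertible and preserves both (3) and self-adjointness of the derivative. By (9), the case of $\Phi_6$ follows, and $\mathcal A(\Phi_6)=\mathcal A(\Phi_2)$.

For $\Phi_4$, take $U=e_ie_i^T$ and $\tilde U=e_ie_j^T$ with $i>j$ in (11). This gives $A_{ij}=0$, so $A$ is diagonal. For lower triangular $U$ we then have $\operatorname{tr}(AU^2)=\sum_iA_{ii}U_{ii}^2\ge0$, and $A$ is admissible by (10). The case of $\Phi_5$ follows from (9).

For $\Phi_3$, the map $g=g^3_A$ is homogeneous of degree $-1$, so $g'(X)X=-g(X)$. By self-adjointness, the function $X\bullet g(X)$ has derivative zero. With $Y=g(X)$ and $T=Y^{1/2}X^{1/2}$, we get

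$$\|T\|_F^2=X\bullet g(X)=I\bullet g(I)=\|A\|_F^2.$$

Since $A$ is the symmetric part of $T$, this forces $T=A$. Thus $AX^{-1/2}$ is symmetric for every $X\succ0$. Again $A$ is a multiple of $I$, and $g(X)$ is a positive multiple of $X^{-1}$. □

It remains to find tractable and hard weights. The next lemma shows that it suffices to find hard weights for the two maps built from Cholesky factors.

**Lemma 8.** *$\mathcal A(\Phi_2)\subseteq\mathcal A(\Phi_4)$ and $\mathcal A(\Phi_3)\subseteq\mathcal A(\Phi_5)$.*

**Proof.** Let $D_t=\operatorname{diag}(t,t^2,\dots,t^k)$ and $X_t=D_tXD_t$, with $t\downarrow0$. Inequality (3) survives the change of variables above, as well as pointwise limits. So it suffices to show that

$$D_t\,g^2_A(X_t)\,D_t\to g^4_A(X),\qquad D_t\,g^3_A(X_t)\,D_t\to g^5_A(X).$$

If $Z_t$ is bounded and $D_tZ_t$ is symmetric, then $(Z_t)_{ij}=t^{j-i}(Z_t)_{ji}\to0$ for $i<j$. Every accumulation point of such a family is therefore lower triangular.

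Apply this to $G_t=D_t^{-1}X_t^{1/2}$, which satisfies $G_tG_t^T=X$ and has positive diagonal. We obtain $G_t\to L_X$. Since $D_tg^2_A(X_t)D_t=G_t^{-T}AG_t^{-1}$, the first limit follows.

Next, let $T_t=g^3_A(X_t)^{1/2}X_t^{1/2}$. This family is bounded by (12), and $D_tG_tT_t=X_t^{1/2}T_t$ is symmetric. For any accumulation point $T$, the matrix $L_XT$ is thus lower triangular, and so is $T$. Its symmetric part is $A$, so $T=T_A$. The second limit follows from $D_tg^3_A(X_t)D_t=G_t^{-T}T_t^TT_tG_t^{-1}$. □

**Proposition 5.**

(a) *Every positive definite matrix is admissible for $\Phi_1$.*

(b) *Every weight of condition number at most $9$ is admissible for $\Phi_2$, $\Phi_4$ and $\Phi_6$. For each $\kappa>9$, some matrix of order three in $\mathcal W_\kappa$ is admissible for none of them.*

(c) *The matrix $\begin{pmatrix}4&3\\3&4\end{pmatrix}$, of condition number $7$, is admissible for neither $\Phi_3$ nor $\Phi_5$.*

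**Proof.** Statement (a) was recalled in the proof of Proposition 4.

For the first part of (b), recall that $\mathcal A(\Phi_6)=\mathcal A(\Phi_2)$. By Lemma 7, it suffices to show that $q_A(U)\ge0$ whenever $U$ has real eigenvalues. As in Proposition 6 of Monteiro and Zanjácomo (2000), we use $\operatorname{tr}U^2\ge0$. After scaling and an orthogonal change of basis, $A=\operatorname{diag}(a_i)$ with $1\le a_i\le9$. Then

$$q_A(U)-2\operatorname{tr}U^2=\sum_i2(a_i-1)U_{ii}^2+\sum_{i<j}\Big(a_iU_{ij}^2+a_jU_{ji}^2+(a_i+a_j-4)U_{ij}U_{ji}\Big).$$

The inequalities $(\sqrt{a_i}-\sqrt{a_j})^2\le4\le(\sqrt{a_i}+\sqrt{a_j})^2$ say that $|a_i+a_j-4|\le2\sqrt{a_ia_j}$. So every summand is nonnegative.

For the second part of (b), choose $\lambda\in(9,\kappa)$ and let

$$v=\tfrac12(-\sqrt3,0,1)^T,\qquad A=I+(\lambda-1)vv^T,\qquad U=\begin{pmatrix}0&0&0\\ \sqrt3&0&0\\0&1&0\end{pmatrix}.$$

We have $\|U\|_F^2=4$, $\operatorname{tr}U^2=0$, $\|U^Tv\|^2=1/4$ and $v^TU^2v=-3/4$. Hence $q_A(U)=(9-\lambda)/2<0$. Every sufficiently close rational symmetric matrix lies in $\mathcal W_\kappa$ and keeps this strict inequality. By (10), it is not admissible for $\Phi_4$. By Lemma 8, it is not admissible for $\Phi_2$ or $\Phi_6$ either.

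For (c), let $A$ be the stated matrix. Then

$$T_A^TT_A=\begin{pmatrix}52&24\\24&16\end{pmatrix},\qquad\text{and}\qquad q_{T_A^TT_A}(U)=-8\quad\text{for}\quad U=\begin{pmatrix}-1&0\\3&-1\end{pmatrix}.$$

By (9) and (10), $A\notin\mathcal A(\Phi_5)$. Lemma 8 gives $A\notin\mathcal A(\Phi_3)$. □
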